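\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Wass}{\mathcal{W}_1}
\newcommand{\Ptrue}{\mathbb{P}^\ast}
\newcommand{\lopt}{\lambda^\ast}
\newcommand{\lhat}{\widehat\lambda}
\newcommand{\var}{\mathrm{var}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Pathwise Proof of Asymptotic Log-Optimality\\ for Bayes-Assisted Confidence Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A confidence sequence for a bounded mean can be built by betting against each candidate value, with stakes that are log-optimal for a forecast of the next observation.
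Kilian, Cortinovis and Caron showed that Wasserstein-consistent forecasts recover both the stake and the growth rate of an oracle who knows the sampling distribution.
Their proof combines an argmax consistency argument with a law of large numbers for martingales.
We give a shorter proof of the whole theorem that needs neither.
One chain of inequalities bounds the error in the stake by a constant times the error in the forecast.
The bettor's log-wealth then follows the oracle's on every sample path, and the oracle's is a sum of i.i.d.\ terms.
The same chain shows that the expected loss of log-wealth is at most quadratic in the forecast error, and it carries over to vector means.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An analyst who looks at the data as they arrive, and decides from them when to stop, needs error guarantees that hold at all sample sizes at once.
For i.i.d.\ observations in $[0,1]$ with law $\Ptrue$ and mean $\mu^\ast$, a \emph{confidence sequence} $(C_{\alpha,n})_{n\ge1}$ gives such a guarantee:
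\begin{equation}
\label{eq:coverage}
\Pr\left(\mu^\ast\in C_{\alpha,n}\text{ for all }n\ge1\right)\ge1-\alpha .
\end{equation}
One way to obtain it is to bet against every candidate mean $\mu$, and to discard $\mu$ when the bettor's wealth exceeds $1/\alpha$ \cite{WSR24}.
Every admissible betting rule yields \eqref{eq:coverage}, but a good rule discards false candidates sooner.

Kilian, Cortinovis and Caron \cite{KCC26} choose each stake to maximise expected log-wealth under a predictive distribution, typically a Bayesian one.
Their main theorem \cite[Theorem~1]{KCC26} assumes that the predictive tends to $\Ptrue$ in Wasserstein distance, in probability.
It concludes that the oracle stake is unique, that the chosen stakes converge to it, and that the log-wealth per observation converges to the oracle rate, in probability and in expectation.

We derive all of these conclusions from one deterministic fact: \emph{the stake that is optimal for $Q$ lies within a constant times $\Wass(Q,\Ptrue)$ of the stake that is optimal for $\Ptrue$}.
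Taking $Q=\Ptrue$ gives uniqueness, and taking $Q$ to be the predictive gives convergence of the stakes.
Summing over time compares the bettor's wealth with the oracle's on the same data, so the dependence between successive bets never has to be analysed.

This note provides the following.
\begin{itemize}
\item A self-contained proof of \cite[Theorem~1]{KCC26} under its original hypotheses, with explicit bounds that hold on every sample path.
\item A bound on the expected loss of log-wealth that is quadratic in the predictive error. For the mixture Dirichlet-process predictive, it lowers the cumulative bound implied by \cite{KCC26} from $O(\sqrt n)$ to $O(\log n)$.
\item The same short proof for the multivariate result \cite[Theorem~3]{KCC26}.
\end{itemize}

Section~\ref{sec:related} describes earlier proofs and the origin of our tools, and Section~\ref{sec:background} fixes notation.
Section~\ref{sec:main} states the theorem and compares the proofs.
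Sections~\ref{sec:extensions} and~\ref{sec:discussion} give by-products and limitations.
The entire proof of the main theorem is in Appendices~\ref{app:lemma} and~\ref{app:main}.

\section{Related work}
\label{sec:related}

\textbf{Log-optimality of plug-in betting.}
The log-growth criterion is due to Kelly \cite{Kelly56} and Breiman \cite{Breiman61}.
Plugging in the empirical distribution was studied for portfolios by Morvai \cite{Morvai92}, and is the GRAPA rule of Waudby-Smith and Ramdas \cite{WSR24}.
Waudby-Smith, Sandoval and Jordan \cite{WSJ25} obtain log-optimality from a different hypothesis, sublinear regret.
Flynn, Larsson and Ramdas \cite[Section~5.7]{FLR27} pass from consistent stakes to growth rates through martingale differences.
For general Wasserstein-consistent predictives, the only earlier proofs we know are the two in \cite{KCC26}: the scalar one in its Appendix~A.3 and the multivariate one in its Appendix~B.

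\textbf{Comparison with a limiting bet.}
Wang, Wang and Ziegel \cite{WWZ} establish optimality of empirical betting rules by comparing their log-wealth with that of the growth-optimal rule on the same data; see also \cite[Chapter~7]{RW25}.
Wang and Ramdas \cite[Corollary~3.2]{WR26} deduce convergence of log-wealth from convergence of stakes given in closed form.
The second half of our proof uses the same idea.

\textbf{Stability of optimisers.}
Bounding the distance between two optimisers by combining their first-order conditions is a classical device in sensitivity analysis \cite{Dafermos88,BS00}.
Perdomo et al.\ \cite[Theorem~3.5]{PZMH20} use it with the Wasserstein distance for smooth, strongly convex losses, and theirs is the closest argument we know to Lemma~\ref{lem:stability}.
For logarithmic utility, the first-order condition is the Kuhn--Tucker condition for log-optimal portfolios \cite{AC88}.
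Neither this device nor the comparison of wealths is new.
Our contribution is to show that together they replace the proof in \cite{KCC26} by a short calculation.
No result from the works above is assumed.

\section{Background on bounded-mean betting}
\label{sec:background}

Let $X_1,X_2,\ldots$ be i.i.d.\ with law $\Ptrue$ on $[0,1]$, and put $\calF_n=\sigma(X_1,\ldots,X_n)$.
A candidate mean $\mu\in(0,1)$ and a truncation level $c\in(0,1)$ are fixed, and mostly left out of the notation.
We write $Pf$ for $\int f\,dP$, and $m=\min\{\mu,1-\mu\}$.

\paragraph{Stakes and wealth.}
The admissible stakes and their payoffs are
\[
\lambda\in I=\left[-\frac{c}{1-\mu},\frac{c}{\mu}\right],
\qquad
g_\lambda(x)=1+\lambda(x-\mu)\ge 1-c,\quad x\in[0,1].
\]
Call a stake \emph{optimal for} a distribution $Q$ on $[0,1]$ if it maximises $\lambda\mapsto Q\log g_\lambda$ over $I$.
For each $n$, let $\bbQ_n$ be an $\calF_{n-1}$-measurable predictive distribution on $[0,1]$, and let $\lhat_n$ be any $\calF_{n-1}$-measurable stake that is optimal for $\bbQ_n$.
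The bettor's wealth is
\[
W_n=\prod_{i=1}^n g_{\lhat_i}(X_i).
\]

\paragraph{The oracle.}
A constant stake $\lambda$ has growth rate $M(\lambda)=\Ptrue\log g_\lambda$.
The oracle always plays a maximiser $\lopt$ of $M$ over $I$, and has wealth $W_n^\ast=\prod_{i=1}^n g_{\lopt}(X_i)$.

\paragraph{Predictive error.}
The distance $\Wass(Q,P)$ is the infimum of $\E|Y-X|$ over all couplings of $Y\sim Q$ and $X\sim P$.
If $f$ is $L$-Lipschitz, then $|\E f(Y)-\E f(X)|\le L\,\E|Y-X|$ for every coupling, so
\begin{equation}
\label{eq:coupling}
|Qf-Pf|\le L\,\Wass(Q,P).
\end{equation}
The predictive error at time $n$ is $d_n=\Wass(\bbQ_n,\Ptrue)\in[0,1]$.

\section{Log-optimality from stability of the stake}
\label{sec:main}

Suppose that $\Ptrue$ is non-degenerate. Then $v=\E(X_1-\mu)^2>0$, and we may set
\[
K=\frac{1}{(1-c)^2m^2v}.
\]
The following lemma places no condition on $Q$, and allows either stake to be an endpoint of $I$.

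\begin{lemma}[Stability of the optimal stake]
\label{lem:stability}
If $a$ is optimal for $\Ptrue$ and $b$ is optimal for a distribution $Q$ on $[0,1]$, then $|a-b|\le K\,\Wass(Q,\Ptrue)$.
\end{lemma}

In the next statement, uniqueness and the limits \eqref{eq:limits} make up \cite[Theorem~1]{KCC26}.
The last sentence is the almost-sure version from the appendix of that paper.
The bounds \eqref{eq:pathwise} are additional.

\begin{theorem}[Asymptotic log-optimality]
\label{thm:main}
Let $\Ptrue$ be non-degenerate and let $\mu,c\in(0,1)$.
Then $M$ has exactly one maximiser $\lopt$ in $I$, and for every $n$ and every sample path,
\begin{equation}
\label{eq:pathwise}
|\lhat_n-\lopt|\le Kd_n,
\qquad
|\log W_n-\log W_n^\ast|\le\frac{K}{1-c}\sum_{i=1}^n d_i .
\end{equation}
If $d_n\to0$ in probability, then
\begin{equation}
\label{eq:limits}
\lhat_n\to\lopt,
\qquad
\frac1n\log W_n\to M(\lopt),
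\qquad
\frac1n\E[\log W_n]\to M(\lopt),
\end{equation}
where the first two limits are in probability.
If $d_n\to0$ almost surely, these two limits hold almost surely.
\end{theorem}

Table~\ref{tab:compare} shows what is saved.
Both proofs in \cite{KCC26} first show that the predictive objective converges uniformly to $M$.
They then prove strict concavity, and use compactness to separate the maximum of $M$ from its values away from $\lopt$.
Finally they centre each log-increment at its conditional mean and control the resulting martingale, by a strong law in the scalar proof and by orthogonality in the multivariate one.
None of these steps appears below.
We keep only the elementary bound \eqref{eq:coupling}, applied to a single function, and a closing Ces\`aro average.

\begin{table}[ht]
\centering
\small
\caption{How each conclusion is reached.}
\label{tab:compare}
\begin{tabular}{lp{0.39\textwidth}p{0.31\textwidth}}
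\toprule
Conclusion & Proofs in \cite{KCC26} & This proof\\
\midrule
$\lopt$ is unique & strict concavity & Lemma~\ref{lem:stability} with $Q=\Ptrue$\\[2pt]
$\lhat_n\to\lopt$ & uniform convergence and a separation argument & Lemma~\ref{lem:stability} with $Q=\bbQ_n$\\[2pt]
Growth rate & conditioning, a martingale limit, and convergence of $M(\lhat_n)$ & Lemma~\ref{lem:stability} summed over time, and an i.i.d.\ average\\
\bottomrule
\end{tabular}
\end{table}

\section{Extensions}
\label{sec:extensions}

The results of this section reuse the proof of Theorem~\ref{thm:main} and are not needed for it.

\paragraph{Finite-sample loss.}
The first term in the minimum below gives the bound of \cite[Theorem~2]{KCC26}.
The second is smaller once the predictive is accurate.

\begin{proposition}[Quadratic loss bound]
\label{prop:loss}
For non-degenerate $\Ptrue$ and every $n\ge1$,
\begin{equation}
\label{eq:loss}
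0\le nM(\lopt)-\E[\log W_n]
\le\sum_{i=1}^n\E\min\left\{\frac{2c\,d_i}{(1-c)m},\ \frac{Kd_i^2}{(1-c)^2}\right\}.
\end{equation}
Suppose further that $\bbQ_{j+1}=(\kappa\bbH_j+\sum_{i\le j}\delta_{X_i})/(\kappa+j)$ for $j\ge1$, where $\kappa\ge0$ and $\bbH_j$ is any $\calF_j$-measurable distribution on $[0,1]$. Then
\begin{equation}
\label{eq:mdp}
nM(\lopt)-\E[\log W_n]\le\frac{K}{(1-c)^2}\left(2\kappa+\frac{3+\log n}{2}\right).
\end{equation}
\end{proposition}

The second part covers the mixture Dirichlet-process predictive of \cite{KCC26}, whatever its prior.
For $\kappa=0$ the rule is follow-the-leader, for which logarithmic regret is well known \cite{HAK07}.

\paragraph{Uniformity in the candidate mean.}
For $\mu\in[\delta,1-\delta]$ with $\delta>0$, we have $K\le\{(1-c)^2\delta^2\var(X_1)\}^{-1}$.
If one predictive is used for all candidates, \eqref{eq:pathwise} therefore holds for all such $\mu$ at once, with a common constant.

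\paragraph{Vector means.}
Let the observations and predictives live on a compact convex set $\calX\subset\bbR^p$, and let $\mu$ be an interior point of $\calX$.
Put $g_\lambda(x)=1+\lambda^\top(x-\mu)$, replace $I$ by $\Lambda=\{\lambda\in\bbR^p:g_\lambda\ge1-c\text{ on }\calX\}$, and define $\Wass$ with the Euclidean norm.
The next statement contains \cite[Theorem~3]{KCC26}.

\begin{proposition}[Multivariate log-optimality]
\label{prop:multi}
If $X_1$ has positive definite covariance, then Theorem~\ref{thm:main} holds in this setting, with different finite constants in \eqref{eq:pathwise}.
\end{proposition}

\section{Discussion and limitations}
\label{sec:discussion}

The proof of Theorem~\ref{thm:main} never conditions on the past, and so does not use predictability of $\bbQ_n$.
That assumption is still needed for the coverage guarantee \eqref{eq:coverage} and for Proposition~\ref{prop:loss}.
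The constant $K$ has not been optimised, and it diverges as $c\to1$ or as $\mu$ approaches $0$ or $1$.
Its factor $1/v$ cannot be removed.
Indeed, let $\Ptrue$ be uniform on $\{\mu-\varepsilon,\mu+\varepsilon\}$ with $0<\varepsilon<m$, and let $Q$ be its translate by a small $t>0$.
The optimal stakes are $0$ and $t/(\varepsilon^2-t^2)$, while $\Wass(Q,\Ptrue)=t$ and $v=\varepsilon^2$.
Finally, consistency of the predictive is a hypothesis of the theorem, here as in \cite{KCC26}.
That paper verifies it separately for empirical-likelihood predictives, and we do not revisit that verification.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:stability}}
\label{app:lemma}

For $\lambda\in I$, evaluating the affine function $g_\lambda$ at $0$ and $1$ shows that $1-c\le g_\lambda\le1/m$ on $[0,1]$.
The score $s_\lambda(x)=\partial_\lambda\log g_\lambda(x)=(x-\mu)/g_\lambda(x)$ satisfies
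\begin{equation}
\label{eq:score}
|s_\lambda|\le\frac1{1-c},
\qquad
s_b-s_a=(a-b)\frac{(x-\mu)^2}{g_ag_b},
\qquad
|\partial_xs_b|=\frac1{g_b^2}\le\frac1{(1-c)^2}.
\end{equation}
Since the score is bounded, $\lambda\mapsto P\log g_\lambda$ has derivative $Ps_\lambda$ for every distribution $P$ on $[0,1]$.
Moving from $a$ towards $b$ cannot increase the $\Ptrue$-objective, and moving from $b$ towards $a$ cannot increase the $Q$-objective. Hence
\begin{equation}
\label{eq:foc}
(a-b)\,Qs_b\le0\le(a-b)\,\Ptrue s_a .
\end{equation}
Using in turn the identity in \eqref{eq:score}, then \eqref{eq:foc}, then \eqref{eq:coupling} with $f=s_b$, we get
\begin{equation}
\label{eq:chain}
m^2v\,(a-b)^2
\le(a-b)(\Ptrue s_b-\Ptrue s_a)
\le(a-b)(\Ptrue s_b-Qs_b)
\le\frac{|a-b|}{(1-c)^2}\,\Wass(Q,\Ptrue).
\end{equation}
If $a\ne b$, divide by $m^2v\,|a-b|$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
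\label{app:main}

The continuous function $M$ has a maximiser $\lopt$ on $I$.
Lemma~\ref{lem:stability} with $Q=\Ptrue$ shows that there is no other, and with $Q=\bbQ_n$ it gives $|\lhat_n-\lopt|\le Kd_n$.
Since $|\partial_\lambda\log g_\lambda|\le1/(1-c)$,
\[
\bigl|\log g_{\lhat_i}(X_i)-\log g_{\lopt}(X_i)\bigr|\le\frac{Kd_i}{1-c},
\]
and summing over $i$ completes \eqref{eq:pathwise}.

Now $\log W_n^\ast$ is a sum of $n$ bounded i.i.d.\ terms with mean $M(\lopt)$ and some variance $\tau^2$. Therefore
\[
\E\left|\frac1n\log W_n-M(\lopt)\right|
\le\frac{\tau}{\sqrt n}+\frac{K}{1-c}\cdot\frac1n\sum_{i=1}^n\E d_i .
\]
If $d_n\to0$ in probability, then $\E d_n\to0$ because $0\le d_n\le1$, so the right-hand side tends to zero.
This gives the second and third limits in \eqref{eq:limits}, and the first follows from \eqref{eq:pathwise}.
If $d_n\to0$ almost surely, the almost-sure limits follow from \eqref{eq:pathwise} and the strong law for the i.i.d.\ sum $\log W_n^\ast$. \qed

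\subsection{Proof of Proposition~\ref{prop:loss}}

Let $a=\lopt$, let $b$ be optimal for $Q$, and put $d=\Wass(Q,\Ptrue)$ and $h=\log(g_a/g_b)$.
Then $\Ptrue h=M(a)-M(b)\ge0$.
As $h=\log\{1+(a-b)s_b\}\le(a-b)s_b$, we obtain from \eqref{eq:foc}, \eqref{eq:chain} and Lemma~\ref{lem:stability} that
\[
\Ptrue h\le(a-b)(\Ptrue s_b-Qs_b)\le\frac{|a-b|\,d}{(1-c)^2}\le\frac{Kd^2}{(1-c)^2}.
\]
For the linear bound we argue as in \cite{KCC26}.
We have $Qh\le0$ and $|h'|=|a/g_a-b/g_b|\le2c/\{(1-c)m\}$, so \eqref{eq:coupling} gives $\Ptrue h\le2cd/\{(1-c)m\}$.
Since $X_i$ is independent of $\lhat_i$, we also have $\E[\log W_n]=\sum_{i\le n}\E M(\lhat_i)$.
Taking $Q=\bbQ_i$ and $b=\lhat_i$ and summing the expectations proves \eqref{eq:loss}.

For the second part, let $F$ be the distribution function of $\Ptrue$, and $F_j$ the empirical distribution function of $X_1,\ldots,X_j$.
On the line, $\Wass$ is the $L^1$ distance between distribution functions, so $d_{j+1}\le\kappa/(\kappa+j)+\int_0^1|F_j-F|$.
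By Jensen's inequality,
\[
\E d_{j+1}^2\le\frac{2\kappa^2}{(\kappa+j)^2}+2\int_0^1\frac{F(t)\{1-F(t)\}}{j}\,dt
\le\frac{2\kappa^2}{(\kappa+j)^2}+\frac1{2j}.
\]
Finally, $d_1\le1$ and $\sum_{j\ge1}\kappa^2/(\kappa+j)^2\le\kappa$.
Thus $\sum_{i\le n}\E d_i^2\le1+2\kappa+(1+\log n)/2$, which gives \eqref{eq:mdp}. \qed

\subsection{Proof of Proposition~\ref{prop:multi}}

Let $\calX$ have diameter $D$ and contain the closed ball of radius $r>0$ about $\mu$.
The set $\Lambda$ is closed and convex, and contains $0$.
For nonzero $\lambda\in\Lambda$, the constraint at $x=\mu-r\lambda/\|\lambda\|$ gives $\|\lambda\|\le c/r$.
So $\Lambda$ is compact, and $1-c\le g_\lambda\le U:=1+cD/r$ on $\calX$.

Let $a$ and $b$ be optimal for $\Ptrue$ and $Q$.
Put $u=a-b$ and $s_\lambda=(x-\mu)/g_\lambda$, now a vector. Then
\[
u^\top(s_b-s_a)=\frac{\{u^\top(x-\mu)\}^2}{g_ag_b},
\qquad
\bigl\|\nabla_x(u^\top s_b)\bigr\|
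=\frac{\|g_bu-\{u^\top(x-\mu)\}b\|}{g_b^2}
\le\frac{2U\|u\|}{(1-c)^2}.
\]
Because $\calX$ is convex, the last bound is a Lipschitz constant for $u^\top s_b$.
Because $\Lambda$ is convex, $u^\top Qs_b\le0\le u^\top\Ptrue s_a$, as in \eqref{eq:foc}.
If $\sigma^2>0$ is the least eigenvalue of the covariance of $X_1$, the chain \eqref{eq:chain} becomes
\[
\frac{\sigma^2\|u\|^2}{U^2}
\le u^\top(\Ptrue s_b-\Ptrue s_a)
\le u^\top(\Ptrue s_b-Qs_b)
\le\frac{2U\|u\|}{(1-c)^2}\,\Wass(Q,\Ptrue).
\]
So Lemma~\ref{lem:stability} holds with $K=2U^3/\{(1-c)^2\sigma^2\}$.
Appendix~\ref{app:main} now applies, with the bounds $\|s_\lambda\|\le D/(1-c)$ and $d_n\le D$ in place of their scalar versions. \qed

\end{document}
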